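\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KKTgap}{\textup{\texttt{KKT-gap}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}

\title{Optimal Deterministic Complexity of Equality-Constrained Optimization under Uniform LICQ\\ via Lazy Feedback Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback linearization (FL) and sequential quadratic programming (SQP) form the Jacobian of the $m$ constraints and invert its Gram matrix at every step. We determine how much of this work is necessary, counting function evaluations and Jacobian--vector products. Consider smooth nonconvex equality-constrained problems with a feasible start, normalized Lipschitz constants and initial gap, and Jacobian singular values in $[1,\kappa]$. We prove that the dimension-free deterministic complexity of finding an $\eps$-KKT point is
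\[
\Theta\big(\min\{\kappa\eps^{-2},\ \eps^{-2}+\sqrt m\,\eps^{-3/2}+m\}\big).
\]
Thus up to $1/\eps$ nonlinear constraints cost only a constant factor, however large $\kappa$ is, and this threshold is sharp. For a deterministic method to use $O(\eps^{-2})$ products for all $m$ and $\kappa$, $\Theta(1/\eps)$ full Jacobians are necessary and sufficient. The upper bounds come from FL with an outdated inverse and integral action. The same controller handles inequality constraints without linear independence, under a weaker regularity condition, with $O(\eps^{-2}+\sqrt m\,\eps^{-7/4}+m)$ products.
\end{abstract}

\section{Introduction}
Nonlinear constraints appear in power flow, safe reinforcement learning, fair classification and physics-informed training. At scale, their derivatives are computed by automatic differentiation. A product with the constraint Jacobian then costs a few function evaluations, while assembling the Jacobian row by row costs one product per constraint \cite{GW}.

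Recent studies design algorithms for such problems by treating the Lagrange multiplier as a control input and the constraint value as an output \cite{Cerone,AC,ZRSL}. Feedback linearization (FL) selects the input that makes the output obey a stable linear equation. Zhang, Raghunathan, Shamma and Li \cite{ZRSL} showed that FL reaches an $\eps$-approximate Karush--Kuhn--Tucker (KKT) point in time $O(\eps^{-2})$, and that its Euler discretization is a sequential quadratic programming (SQP) method. Each step, however, needs a new Jacobian and a new $m\times m$ inverse. They suggested that integral action could compensate for an inaccurate inverse, and supported this with an experiment.

This suggestion raises three questions. The first is whether an inaccurate inverse preserves the global rate on nonconvex problems. The second is how much can be saved. Forming every Jacobian costs $O(m\eps^{-2})$ products in total. Solving every linear system iteratively costs about $\kappa\eps^{-2}$, where $\kappa$ bounds the condition number of the Jacobian. Lower bounds of order $\kappa\eps^{-2}$ are known \cite{SH,LLX}, but they use very many affine constraints. They leave open the cost of a given number of nonlinear ones. The third question, posed in \cite{ZRSL}, is whether FL can do without the linear independence constraint qualification (LICQ).

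\paragraph{Our contributions.} We assume throughout that the objective is Lipschitz and bounded below, and that all first derivatives are Lipschitz. These constants and the initial gap are suppressed in the list below.
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=*]
\item\label{c1} We introduce \emph{lazy FL}, which keeps an outdated inverse and corrects it by integral action. Under uniform LICQ it needs $O(\eps^{-2}+\sqrt m\,\eps^{-3/2}+m)$ products, with no dependence on the norm of the Jacobian (Section~\ref{sec:upper}).
\item\label{c2} Under a weaker regularity condition, which allows dependent equality and inequality constraints, it needs $O(\eps^{-2}+\sqrt m\,\eps^{-7/4}+m)$ products (Section~\ref{sec:upper}).
\item\label{c3} For equality constraints under uniform LICQ, we prove a lower bound for all deterministic algorithms in unrestricted dimension. It determines the complexity jointly in $\eps$, $m$ and $\kappa$, up to absolute constants. It also shows that nonlinear constraints can be polynomially harder than the same number of affine ones (Section~\ref{sec:lower}).
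\item\label{c4} In the same setting, with $m$ and $\kappa$ large, we determine the trade-off between the two kinds of derivative. With $A$ full Jacobians, $2\le A\le1/\eps$, the optimal number of products is $\Theta(\eps^{-3}/A)$ (Section~\ref{sec:lower}).
\end{enumerate}
Appendix~\ref{apdx:lit} discusses earlier work and the ideas that we borrow from it.

\paragraph{Notations:} We write $J_h(x)$ for the Jacobian of $h$, and $\|\cdot\|$ for the Euclidean or operator norm. For $P\succ0$, $\|z\|_P^2=z^\top Pz$. The symbols $O$, $\Omega$, $\Theta$ hide only absolute constants.

\section{Feedback Linearization (FL) and the cost of a step}\label{sec:prelim}
\paragraph{Control perspective \cite{Cerone,ZRSL}.} Let $f:\bR^n\to\bR$ and $h:\bR^n\to\bR^m$, and let $\cI\subseteq\{1,\dots,m\}$ index the inequalities. We study
\begin{equation}\label{eq:problem}
\min_x f(x)\qquad s.t.\quad h_i(x)=0\ \ (i\notin\cI),\qquad h_i(x)\le0\ \ (i\in\cI).
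\end{equation}
For $y\in\bR^m$, let $[y]_+$ replace $y_i$ by $\max\{y_i,0\}$ for $i\in\cI$ and keep the other coordinates. Put $v(x)=\|[h(x)]_+\|$ and $\cL(x,\lambda)=f(x)+\lambda^\top h(x)$. For $\lambda_\cI\ge0$, define
\[
\KKTgap(x,\lambda):=\max\Big\{\|\nabla_x\cL(x,\lambda)\|,\ v(x),\ \textstyle\sum_{i\in\cI}|\lambda_ih_i(x)|\Big\}.
\]
A pair with gap at most $\eps$ is an \emph{$\eps$-KKT point}. This gap dominates that of \cite{ZRSL}, where infeasibility is measured in the maximum norm.

The plant is $\dot x=-\nabla_x\cL(x,\lambda)$, with output $y=h(x)$. With a scalar gain $K>0$, the FL input is
\begin{equation}\label{eq:FL}
\lambda\in\argmin_{\lambda_\cI\ge0}\ \tfrac12\|\nabla f(x)+J_h(x)^\top\lambda\|^2-K\lambda^\top h(x).
\end{equation}
For equality constraints this is $\lambda=-(J_hJ_h^\top)^{-1}(J_h\nabla f-Kh)$, and it gives $\dot y=-Ky$. An Euler step of length $\eta=1/K$ is an SQP step \cite[Theorems 2 and 3]{ZRSL}.

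\paragraph{Query model.} A \emph{product query} at $(x,\lambda,p)$ returns
\[
f(x),\quad \nabla f(x),\quad h(x),\quad J_h(x)^\top\lambda,\quad J_h(x)p.
\]
A \emph{Jacobian query} at $x$ returns $J_h(x)$. It can be simulated by $m$ product queries. A deterministic algorithm chooses each query, and its output, as an arbitrary function of the earlier answers. We count queries and do not charge for arithmetic.

\section{Lazy FL: Algorithm and Convergence}\label{sec:upper}
\subsection{The controller}
Fix $\eps\in(0,1]$ and $\eta=1/6$. We add a saturation and a small stabilizing term to \eqref{eq:FL}:
\[
\Psi_x(\lambda):=\tfrac12\|\nabla_x\cL(x,\lambda)\|^2-\tfrac1\eta\lambda^\top h(x)+\tfrac\eps2\|\lambda\|^2,\qquad
\Lambda:=\{\lambda:\lambda_\cI\ge0,\ \|\lambda\|\le2\}.
\]
Let $\lambda^\star(x)$ minimize $\Psi_x$ over $\Lambda$, and let $d^\star(x)=-\eta\nabla_x\cL(x,\lambda^\star(x))$ be the exact step. A gradient of $\Psi_x$ costs two product queries. The Hessian of $\Psi_x$ is $G(x):=J_h(x)J_h(x)^\top+\eps I$.

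Let $\sigma>0$ satisfy $G(x)\succeq\sigma^2I$ for all $x$. The choice $\sigma=\sqrt\eps$ is always valid. Given an approximation $P$ of $G(x)$, the controller repeats the update
\begin{equation}\label{eq:inner}
\zeta\ \longmapsto\ \argmin_{\lambda\in\Lambda}\ \nabla\Psi_x(\zeta)^\top\lambda+\tfrac12\|\lambda-\zeta\|_P^2 .
\end{equation}

\begin{tcolorbox}[colback=white,colframe=black,boxrule=0.3mm,title={\small Lazy FL with refresh radius $\rho>0$}]
Set $\chi=4+6\rho^2/\sigma^2$, $\lambda_{-1}=0$ and $E_0=(1+2v(x_0))/100$. For $t=0,1,\dots$:
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=*]
\item If $t=0$ or $\|x_t-\bar x\|>\rho$, set $\bar x=x_t$, query $J_h(\bar x)$, and set $P=2J_h(\bar x)J_h(\bar x)^\top+(2\rho^2+\eps)I$.
\item Starting from $\lambda_{t-1}$, run $\lceil20\sqrt\chi\,\rceil$ iterations of FISTA \cite{BT} on $\Psi_{x_t}$, with basic step \eqref{eq:inner}. Call the result $\lambda_t$, and set $d_t=-\eta\nabla_x\cL(x_t,\lambda_t)$.
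\item If $\|d_t\|^2+E_t\le(\eps/24)^2$, query $J_h(x_t)$ and return $(x_t+d^\star(x_t),\lambda^\star(x_t))$.
\item Set $x_{t+1}=x_t+d_t$ and $E_{t+1}=(3E_t+11\|d_t\|^2)/100$.
\end{enumerate}
\end{tcolorbox}
The scalar $E_t$ is a computable bound on the controller's tracking error.

\begin{rmk}[Integral action]
For equality constraints, without saturation or stabilization, \eqref{eq:inner} reads $\lambda\leftarrow\lambda+P^{-1}(\dot y+Ky)$. Its continuous counterpart integrates to $\lambda=P^{-1}(y+K\int y)+\textup{const}$, a proportional-integral (PI) law with a matrix gain. An error in $P$ slows the tracking but does not change the value tracked. Lazy FL thus follows the proposal of \cite[Remarks 1 and 2]{ZRSL}, although it is not the particular PI law tested there.
\end{rmk}

\subsection{Convergence Results}
We now establish Contributions~\ref{c1} and~\ref{c2}, using the following assumptions.
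\begin{assump}\label{a:smooth}
For all $x$, $\|\nabla f(x)\|\le1$ and $f(x)\ge f_{\min}$. The maps $\nabla f$ and $J_h$ are $1$-Lipschitz.
\end{assump}
\begin{assump}\label{a:reg}
For all $x$, $\|J_h(x)^\top[h(x)]_+\|\ge\|[h(x)]_+\|$.
\end{assump}
\begin{assump}[Uniform LICQ]\label{a:licq}
For all $x$, $J_h(x)J_h(x)^\top\succeq I$.
\end{assump}
Assumption~\ref{a:licq} is the rank condition of \cite{ZRSL}, and it implies Assumption~\ref{a:reg}. The latter is common in the analysis of augmented Lagrangian methods \cite{iALM}. It permits redundant constraints and $m>n$.

\begin{rmk}[Normalization]
The unit constants only fix the scale. Suppose that $\|\nabla f\|\le M$, that $\nabla f$ and $J_h$ have Lipschitz constants $L_f$ and $L_h>0$, and that $J_hJ_h^\top\succeq D^{-2}I$. Put $L=L_f+MDL_h$. Multiplying $x$, $h$ and $f$ by $DL_h$, $D^2L_h$ and $(DL_h)^2/L$ gives Assumptions~\ref{a:smooth} and~\ref{a:licq}. The tolerances scale accordingly. Neither $m$ nor $\|J_h\|$ enters this change of units.
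\end{rmk}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:smooth} and~\ref{a:reg} hold. For any $x_0$, put $\Delta=\max\{1,f(x_0)-f_{\min}+2v(x_0)\}$. Then:
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=*]
\item Lazy FL returns an $\eps$-KKT point after at most $1728\Delta\eps^{-2}$ updates of $x_t$.
\item It makes fewer than $2+72\Delta/(\eps\rho)$ Jacobian queries and $O((1+\rho/\sigma)\Delta\eps^{-2})$ product queries.
\item Take $\rho=\sigma+\sqrt{m\eps\sigma}$ and simulate the Jacobian queries by product queries. The total number of product queries is
\begin{align*}
&O\big(\Delta\eps^{-2}+\sqrt m\,\Delta\eps^{-7/4}+m\big)&&\text{with }\sigma=\sqrt\eps,\\
&O\big(\Delta\eps^{-2}+\sqrt m\,\Delta\eps^{-3/2}+m\big)&&\text{with }\sigma=1,\text{ if Assumption~\ref{a:licq} holds.}
\end{align*}
\item Suppose that $\cI=\emptyset$, that Assumption~\ref{a:licq} holds, and that $\|J_h\|\le\kappa$ everywhere. Then a variant without Jacobian queries returns an $\eps$-KKT point with $O(\kappa\Delta\eps^{-2})$ product queries.
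\end{enumerate}
\end{theorem}
For fixed $m$, Statement 3 has leading term $O(\Delta\eps^{-2})$ with an absolute constant, with or without LICQ. The proof is in Appendix~\ref{apdx:upper}. Its main step is to measure the tracking error by a duality gap. One step of the plant perturbs this gap by an amount that does not depend on $\|J_h\|$. A fixed contraction per step is therefore enough, and no logarithms appear.

\section{Lower Bound and Optimality}\label{sec:lower}
One might hope to improve on lazy FL by learning the Jacobian along the way, as quasi-Newton methods do. This section shows that, in the worst case, no deterministic scheme gains more than a constant factor (Contributions~\ref{c3} and~\ref{c4}).

For $m\ge1$ and $\kappa\in[1,\infty]$, let $\cP(m,\kappa)$ be the class of problems \eqref{eq:problem}, in any dimension $n$, that have $m$ equality constraints and no inequalities, satisfy Assumptions~\ref{a:smooth} and~\ref{a:licq}, and have
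\[
\|J_h(x)\|\le\kappa\ \text{ for all }x,\qquad h(0)=0,\qquad f(0)-f_{\min}\le1.
\]
An algorithm \emph{solves} $\cP(m,\kappa)$ if it returns an $\eps$-KKT point of every problem in the class.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma\in(0,1]$ with the following property. Let $\eps\in(0,1]$, and let $k,q,S$ be positive integers such that
\begin{equation}\label{eq:admissible}
q\le\gamma\kappa,\qquad 6kq\le m,\qquad k\le\gamma\eps^{-2},\qquad (S-1)(k+q/\eps)\le\gamma\eps^{-2}.
\end{equation}
Every deterministic algorithm that solves $\cP(m,\kappa)$ with at most $A$ Jacobian queries makes at least $(S-A)kq$ product queries on some problem in the class.
\end{theorem}
The instance, built in Appendix~\ref{apdx:lower}, has $S$ stages. In each stage a signal must cross $k$ paths of length about $q$, and only the constraints can carry it along a path. This takes about $kq$ queries and uses up about $kq$ constraints. Affine constraints would then be exhausted. The new idea is to reuse them: between stages, the iterate must travel so far that the Jacobian can be replaced by an unrelated one without violating its Lipschitz bound.

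Optimizing $k,q,S$ gives our main result (Appendix~\ref{apdx:tight}).

\begin{theorem}\label{thm:tight}
There is an absolute constant $\eps_0>0$ such that the following hold for all $\eps\in(0,\eps_0]$, $m\ge1$ and $\kappa\in[1,\infty]$.
\begin{enumerate}[topsep=2pt,itemsep=0pt,leftmargin=*]
\item Among deterministic algorithms that solve $\cP(m,\kappa)$ using product queries alone, the least worst-case number of queries is
\[
\Theta\big(\min\{\kappa\eps^{-2},\ \eps^{-2}+\sqrt m\,\eps^{-3/2}+m\}\big).
\]
\item Let $A$ be an integer with $2\le A\le1/\eps$, and suppose that $\kappa\ge1/(A\eps)$ and $m\ge\eps^{-3}/A^2$. If $A$ Jacobian queries are also allowed, the least worst-case number of product queries is $\Theta(\eps^{-3}/A)$.
\end{enumerate}
\end{theorem}
By Statement 1, the unconstrained order $\eps^{-2}$ is attainable exactly when $\kappa=O(1)$ or $m=O(1/\eps)$. By Statement 2, keeping this order for all $m$ and $\kappa$ takes $\Theta(1/\eps)$ Jacobians. Lazy FL forms a new matrix $P$ only that many times, whereas exact FL forms a new Gram matrix at every step.

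\begin{rmk}[The price of nonlinearity]
An affine $h$ is determined by $m$ product queries, after which projected gradient descent needs $O(\eps^{-2})$ more. For $\kappa=\infty$ and $\eps^{-1}\ll m\ll\eps^{-3}$, nonlinear constraints are therefore strictly harder. At $m=\eps^{-2}$, the two complexities are of order $\eps^{-2}$ and $\eps^{-5/2}$.
\end{rmk}

\section{Conclusion}
We determined the deterministic query complexity of smooth nonconvex equality-constrained optimization under uniform LICQ, jointly in the accuracy, the number of constraints and the Jacobian condition number. FL with an approximate inverse and integral action attains it. The same controller also works without LICQ, under Assumption~\ref{a:reg}.

The results have several limitations. The lower bound concerns deterministic algorithms in high dimension, with infeasibility measured in the Euclidean norm. Whether randomization helps is open. We do not know whether the term $\sqrt m\,\eps^{-7/4}$ is necessary without LICQ. Finally, lazy FL stores an $m\times m$ matrix, and each update \eqref{eq:inner} is a convex problem in $m$ variables whose arithmetic cost we have not counted.

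\appendix
\section{Related Literature}\label{apdx:lit}
\paragraph{Control Perspective for Optimization} FL was applied to multiplier design in \cite{Cerone}, and a similar law follows from control barrier functions \cite{AC}. Its global rate and its relation to SQP are established in \cite{ZRSL}. Ren et al.\ \cite{Ren} combine FL with singular perturbation for distributed problems.

\paragraph{Upper Complexity Bounds} Under rank conditions, $O(\eps^{-2})$ iterations suffice for SQP \cite{COR} and for linearized augmented Lagrangian methods \cite{LDWW}, with a current Jacobian in every iteration. Up to logarithms, methods built on products need $\eps^{-3}$ operations for composite problems \cite{DP} and for nonconvex constraints under a regularity condition \cite{iALM}. The recent penalty method of \cite{Zuo}, with its accelerated subsolver, uses about $\eps^{-2}$ first-order evaluations and $\eps^{-5/2}$ matrix--vector products. We are not aware of an earlier bound for nonconvex constraints whose leading term is $\eps^{-2}$ products with a constant independent of both $m$ and $\|J_h\|$.

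\paragraph{Reusing Derivatives} Keeping an old Jacobian is a classical device, and adjoint-based SQP corrects an inexact Jacobian with exact Lagrangian gradients \cite{DWBK}. Balancing refresh cost against staleness, which produces a square root of the dimension, is the idea behind lazy Hessians \cite{DCJ}. Gram matrices are reused for nonlinear equations in \cite{Gram}. Our saturation is the dual form of exact-penalty SQP \cite{Fletcher}, and our stabilizing term follows \cite{Wright}. Solving the linearized subproblem through its dual appears in \cite{DP}. Using its optimal value as a merit function appears in \cite{BP}.

\paragraph{Lower Complexity Bounds} The closest results are those of Sun and Hong \cite{SH} and Liu, Lin and Xu \cite{LLX}, for affine constraints. Each of our stages adapts their idea of stretching the chain of \cite{CDHS} across a path graph. Rotating both the primal and dual spaces against a deterministic algorithm follows \cite{Nem,OX}. To our knowledge, reusing the same constraints over many stages is new, as are the resulting $\sqrt m\,\eps^{-3/2}$ lower bound and the Jacobian trade-off.

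\section{Proof of Theorem \ref{thm:upper}}\label{apdx:upper}
Define
\[
\varphi(y):=\max_{\lambda\in\Lambda}\big\{\lambda^\top y-\tfrac{\eta\eps}2\|\lambda\|^2\big\},\qquad \ell(x):=f(x)+\varphi(h(x)).
\]
The maximizer is a nonnegative multiple of $[y]_+$. The function $\varphi$ is convex and $2$-Lipschitz, and $0\le\varphi(y)\le2\|[y]_+\|$. It depends only on $\|[y]_+\|$, and has slope $2$ in this quantity on $[\eps/3,\infty)$. Let
\[
Q_x(d):=f(x)+\nabla f(x)^\top d+\varphi(h(x)+J_h(x)d)+3\|d\|^2,\qquad W(x):=\min_dQ_x(d).
\]
By Assumption~\ref{a:smooth}, linearizing $f$ and $h$ changes $\ell(x+d)$ by at most $\frac32\|d\|^2$. Hence
\begin{equation}\label{eq:sandwich}
\ell(x+d)+\tfrac32\|d\|^2\le Q_x(d)\le\ell(x+d)+\tfrac92\|d\|^2 .
\end{equation}
In particular, $f_{\min}\le W(x)\le\ell(x)$. Since $3=1/(2\eta)$, exchanging the minimum over $d$ with the maximum over $\lambda$ gives
\[
W(x)=\max_{\lambda\in\Lambda}\cD_x(\lambda),\qquad \cD_x(\lambda):=f(x)-\eta\Psi_x(\lambda)=\cL(x,\lambda)-\tfrac\eta2\|\nabla_x\cL(x,\lambda)\|^2-\tfrac{\eta\eps}2\|\lambda\|^2,
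\]
with saddle point $(d^\star(x),\lambda^\star(x))$.

For $\lambda\in\Lambda$, let $e(x,\lambda):=W(x)-\cD_x(\lambda)$ be the duality gap, and let $d=-\eta\nabla_x\cL(x,\lambda)$. As $\Psi_x$ is quadratic and $\Lambda$ is convex,
\begin{equation}\label{eq:growth}
e(x,\lambda)\ge\tfrac\eta2\|\lambda-\lambda^\star(x)\|_{G(x)}^2\ge3\|d-d^\star(x)\|^2 .
\end{equation}
Note also that $\nabla_x\cL(\cdot,\lambda)$ is $3$-Lipschitz for $\lambda\in\Lambda$.

\begin{lemma}\label{lem:step}
Let $\lambda\in\Lambda$, $d=-\eta\nabla_x\cL(x,\lambda)$ and $x^+=x+d$. Then
\[
W(x^+)\le W(x)-\tfrac34\|d\|^2+2e(x,\lambda),\qquad e(x^+,\lambda)\le3e(x,\lambda)+11\|d\|^2 .
\]
\end{lemma}
\begin{proof}
Write $d^\star=d^\star(x)$. Applying \eqref{eq:sandwich} first at $x^+$ and then at $x$,
\[
W(x^+)\le Q_{x^+}(d^\star-d)\le\ell(x+d^\star)+\tfrac92\|d-d^\star\|^2\le W(x)-\tfrac32\|d^\star\|^2+\tfrac92\|d-d^\star\|^2 .
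\]
The first claim follows from $\|d^\star\|^2\ge\frac12\|d\|^2-\|d-d^\star\|^2$ and \eqref{eq:growth}.

Next, $\nabla_x\cL(x,\lambda)=-6d$. Smoothness gives $\cL(x^+,\lambda)\ge\cL(x,\lambda)-\frac{15}2\|d\|^2$ and $\|\nabla_x\cL(x^+,\lambda)\|\le9\|d\|$. Therefore
\[
\cD_{x^+}(\lambda)-\cD_x(\lambda)\ge\big(-\tfrac{15}2-\tfrac{27}4+3\big)\|d\|^2=-\tfrac{45}4\|d\|^2 .
\]
Combining this with the first claim proves the second.
\end{proof}

\begin{lemma}\label{lem:inner}
In every iteration, $G(x_t)\preceq P\preceq\chi G(x_t)$. These inequalities imply $e(x_t,\lambda_t)\le e(x_t,\lambda_{t-1})/100$.
\end{lemma}
\begin{proof}
Let $J=J_h(x_t)$ and $\bar J=J_h(\bar x)$. After Step 1, $\|J-\bar J\|\le\rho$. Thus $JJ^\top\preceq2\bar J\bar J^\top+2\rho^2I$, and the same holds with $J$ and $\bar J$ exchanged. It follows that
\[
G(x_t)\preceq P\preceq4JJ^\top+(6\rho^2+\eps)I\preceq\chi G(x_t).
\]
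So $\Psi_{x_t}$ is $1$-smooth in the norm $\|\cdot\|_P$. By \cite[Theorem 4.4]{BT}, $N$ iterations of FISTA leave an objective error of at most $2\|\lambda_{t-1}-\lambda^\star(x_t)\|_P^2/(N+1)^2$. With \eqref{eq:growth}, this gives $e(x_t,\lambda_t)\le4\chi e(x_t,\lambda_{t-1})/(N+1)^2$. Finally, $N\ge20\sqrt\chi$.
\end{proof}

\begin{lemma}\label{lem:out}
If $\|d^\star(x)\|\le\delta:=\eps/20$, then $\tilde x=x+d^\star(x)$ satisfies $v(\tilde x)\le\eps/3+\delta$ and $\KKTgap(\tilde x,\lambda^\star(x))\le\eps$.
\end{lemma}
\begin{proof}
Suppose that $v(\tilde x)>\eps/3+\delta$. On $\{v>0\}$ the function $v$ is $C^1$, and $\|\nabla v\|\ge1$ by Assumption~\ref{a:reg}. Following a steepest descent curve of $v$, we find $z$ with $\|z-\tilde x\|\le\delta$ and $v(z)=v(\tilde x)-\delta$. Then $\ell(z)\le\ell(\tilde x)+\delta-2\delta$. By \eqref{eq:sandwich},
\[
\ell(\tilde x)\le W(x)\le\ell(z)+\tfrac92(2\delta)^2\le\ell(\tilde x)-\delta+18\delta^2 .
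\]
This is impossible for $\delta\le1/20$, which proves the bound on $v(\tilde x)$.

Write $\lambda^\star=\lambda^\star(x)$. We have $\|\nabla_x\cL(\tilde x,\lambda^\star)\|\le9\delta\le\eps$. Also, $\lambda^\star$ is a nonnegative multiple of $[y]_+$, where $y=h(x)+J_h(x)d^\star(x)$ and $\|y-h(\tilde x)\|\le\delta^2/2$. Hence
\[
\textstyle\sum_i|\lambda_i^\star h_i(\tilde x)|\le2\|[y]_+\|+\delta^2\le2v(\tilde x)+2\delta^2\le\eps. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with Statement 1. We have $e(x_0,0)\le\ell(x_0)-f(x_0)+\eta/2\le2v(x_0)+1$. Lemmas~\ref{lem:step} and~\ref{lem:inner} then give $e(x_t,\lambda_t)\le E_t$ by induction. Put $a_t=(\|d_t\|^2+E_t)^{1/2}$. In every iteration that does not stop,
\[
W(x_{t+1})+3E_{t+1}\le W(x_t)-0.42\|d_t\|^2+2.09E_t\le W(x_t)+3E_t-0.4a_t^2 .
\]
Since $W(x_0)+3E_0-f_{\min}\le1.06\Delta$, the sum of $a_t^2$ over these iterations is at most $3\Delta$. Each of them has $a_t>\eps/24$. So there are at most $1728\Delta\eps^{-2}$ of them, and
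\begin{equation}\label{eq:length}
\textstyle\sum_t\|x_{t+1}-x_t\|\le\frac{24}\eps\sum_ta_t^2\le72\Delta/\eps .
\end{equation}
At the stopping iteration, \eqref{eq:growth} gives $\|d^\star(x_t)\|\le\|d_t\|+\sqrt{E_t/3}\le1.2a_t\le\eps/20$. Lemma~\ref{lem:out} applies.

For Statement 2, the iterates travel more than $\rho$ between consecutive refreshes. By \eqref{eq:length}, there are fewer than $72\Delta/(\eps\rho)$ Jacobian queries besides the initial one and the one in Step 3. Each iteration makes $O(\sqrt\chi)=O(1+\rho/\sigma)$ product queries. Statement 3 follows by charging $m$ for each Jacobian and substituting $\rho$.

For Statement 4, omit Step 1 and use $P=(\kappa^2+\eps)I$ and $\chi=2\kappa^2$. The matrix inequalities of Lemma~\ref{lem:inner} still hold. So the stopping test is met after $O(\kappa\Delta\eps^{-2})$ product queries, and it remains to replace the last Jacobian query.

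Let $J=J_h(x_t)$, and let $d^\dagger$ be the least-norm solution of $h(x_t)+Jd=0$. By Assumption~\ref{a:licq} and Lemma~\ref{lem:out},
\[
\|d^\dagger\|\le\|d^\star(x_t)\|+\|h(x_t)+Jd^\star(x_t)\|\le\eps/2 .
\]
Let $j=\lceil\kappa\rceil$, and let $T_{2j+1}$ be the Chebyshev polynomial. Define a polynomial $r$ of degree $j$ by
\[
r(s^2)=\frac{(-1)^j\,T_{2j+1}(s/\kappa)}{(2j+1)s/\kappa}.
\]
Then $r(0)=1$, and on $[0,\kappa]$ we have $|r(s^2)|\le1$ and $|s\,r(s^2)|\le1/2$. Set $d=(I-r(J^\top J))d^\dagger$. This vector is a polynomial in $J^\top J$ applied to $J^\top Jd^\dagger=-J^\top h(x_t)$, so it costs $O(\kappa)$ product queries. It satisfies $\|d\|\le\eps$ and $\|h(x_t)+Jd\|\le\eps/4$. Thus $\|h(x_t+d)\|\le\eps$ and $\|\nabla_x\cL(x_t+d,\lambda_t)\|\le6\|d_t\|+3\eps\le4\eps$. Running this variant with $\eps/4$ in place of $\eps$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{apdx:lower}
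We build an instance at unit scale and locate its approximate KKT points. We then rescale it and hide its coordinates. Here $C$ denotes an absolute constant that may change between occurrences, and $C_1,\dots,C_4$ are fixed absolute constants.

\subsection{The instance}
Fix two smooth nondecreasing functions on $\bR$. The first, $\theta$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The second, $\Phi$, is nonnegative, has compactly supported derivative, and satisfies $\Phi'=5$ on $[-1,2]$. Let $R\ge C_2(k+q)$, with $C_2$ chosen below.

The variables are a slack $w\in\bR^m$, \emph{clocks} $s_1,\dots,s_S\in\bR$, and \emph{links} $u_{j,i}\in\bR^{3q}$ for $1\le j\le S$ and $1\le i\le k$. We write $u_j=(u_{j,i})_i$ and $u=(u_j)_j$.

\paragraph{Stages.} Let $e^-$, $e^+$ and $\mathbf n$ in $\bR^{3q}$ be $q^{-1/2}$ times the indicator vectors of the first $q$, the last $q$, and all coordinates. Then $e^\pm$ are orthonormal, $\mathbf n^\top e^\pm=1$, and $\|\mathbf n\|^2=3$. Put $a_{j,i}=u_{j,i}^\top e^-$ and $b_{j,i}=u_{j,i}^\top e^+$, with $b_{j,0}=1$ and $a_{j,k+1}=s_j$. Define
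\[
F_j(u_j,s_j):=-\sum_{i=1}^{k+1}\theta(b_{j,i-1})\,\Phi(a_{j,i}).
\]
This function is nonincreasing in every $a_{j,i}$ and $b_{j,i}$. It satisfies $|F_j|\le Ck$ and $\|\nabla_{u_{j,i}}F_j\|\le C_1$. Its terms involve disjoint pairs of orthonormal coordinates, so $\|\nabla^2F_j\|\le C$.

Let $\beta=4+2C_1$, and define $B:\bR^{3q}\to\bR^{3q-1}$ by $(Bz)_l=\beta q(z_{l+1}-z_l)$. Its kernel is spanned by $\mathbf n$, and its least positive singular value is $2\beta q\sin(\pi/(6q))\ge\beta$. Writing $z^\perp$ for the component of $z$ orthogonal to $\mathbf n$, we have
\begin{equation}\label{eq:path}
\|B\|\le2\beta q,\qquad\|Bz\|\ge\beta\|z^\perp\| .
\end{equation}
Let $\mathbf B$ be block diagonal with $k$ copies of $B$. Let $V_1,\dots,V_S$ be any $m\times k(3q-1)$ matrices, each with orthonormal columns.

\paragraph{Switching.} Set $t_0=7$, and $t_j=\max\{s_j-1,0\}/R$ for $1\le j<S$. Let $\nu_j=\|(t_j,\dots,t_{S-1})\|$, with $\nu_S=0$. The weights of the constraints and of the objective in stage $j$ are
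\[
c_j:=\theta(t_{j-1}-3)\,\theta(3-\nu_j),\qquad \omega_j:=\theta(t_{j-1}-4)\,\theta(2-\nu_j).
\]
They have three properties.
\begin{enumerate}[label=(W\arabic*),topsep=2pt,itemsep=0pt,leftmargin=*]
\item At most one $c_j$ is positive at any point. Indeed, $c_j>0$ gives $\nu_l\ge t_{j-1}>3$ for all $l<j$.
\item If $\omega_j>0$ at a point, then $c_j=1$ nearby. All $c_l$ and $\omega_l$ with $l\ne j$ then vanish nearby.
\item The gradient of each weight is bounded by $C/R$, is $C/R^2$-Lipschitz, and vanishes where the weight vanishes. To see this, note that $R\nu_j$ is the distance to a convex set, and that the weights vary with $\nu_j$ only for $\nu_j\in[1,3]$.
\end{enumerate}
Let $\xi(0)=0$ and $\xi'(s)=-\min\{1,|s|,\max\{6R+2-s,0\}\}$. A clock $1\le j<S$ is \emph{idle} if $|s_j|<1$, \emph{expired} if $t_j>6$, and \emph{running} otherwise. A running clock has $\xi'(s_j)=-1$. We regard index $0$ as expired.

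\paragraph{Saturation.} Put $r=C_1\sqrt k+1$, and take $C_2$ large enough that $r\le R$. In any dimension, let $H$ be the Huber function with $H(0)=0$ and $\nabla H(z)=z\min\{1,r/\|z\|\}$.

Fix a smooth, concave, nondecreasing $\psi$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Let $\pi(u)=R\psi(\|u\|/R)\,u/\|u\|$, with $\pi(0)=0$. Then $\|\pi\|\le2R$, $\|J_\pi\|\le1$, and $J_\pi$ is $C/R$-Lipschitz. Moreover $J_\pi(u)u=\vartheta\,\pi(u)$ for some $\vartheta=\vartheta(u)\in[0,1]$. For $\|u\|\le R$ we have $\pi(u)=u$ and take $\vartheta=1$.

The instance is
\begin{align*}
\bar f(u,s,w)&:=H(u)+H(w)+\sum_{j=1}^{S-1}\xi(s_j)+\sum_{j=1}^S\omega_j(s)F_j(u_j,s_j),\\
\bar h(u,s,w)&:=w+\sum_{j=1}^Sc_j(s)\,V_j\mathbf B\,\pi(u)_j .
\end{align*}

\begin{lemma}\label{lem:reg}
The gradient of $\bar f$ is $C_3$-Lipschitz for some $C_3\ge1$, and
\[
\|\nabla\bar f\|\le C(\sqrt k+\sqrt S),\qquad \bar f(0)-\inf\bar f\le C(k+(S-1)R).
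\]
Also $\bar h(0)=0$, $J_{\bar h}J_{\bar h}^\top\succeq I$, $\|J_{\bar h}\|\le Cq$, and $J_{\bar h}$ is $Cq/R$-Lipschitz.
\end{lemma}
\begin{proof}
By (W1)--(W3), at any point at most one term of each weighted sum has a nonzero value or derivative. At most two terms matter when comparing two points. It therefore suffices to bound single terms.

The gradient of $\omega_jF_j$ has norm at most $C(\sqrt k+k/R)$. Its Lipschitz constant is at most $C(1+\sqrt k/R+k/R^2)\le C$. By \eqref{eq:path}, the Jacobian of $c_jV_j\mathbf B\pi(u)_j$ has norm at most $Cq(1+R\cdot R^{-1})$ and Lipschitz constant at most $Cq(R^{-1}+R\cdot R^{-2})$.

The functions $H$ and $\xi$ have $1$-Lipschitz derivatives, bounded by $r$ and $1$ respectively. The bound on the gap follows from $H\ge0$, $\xi\ge-(6R+2)$ and $|F_j|\le Ck$. Finally, $\partial\bar h/\partial w=I$ gives $J_{\bar h}J_{\bar h}^\top\succeq I$.
\end{proof}

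\subsection{Approximate KKT points lie beyond the last stage}
\begin{lemma}\label{lem:nokkt}
Let $\tau=1/10$, and let $C_2$ be large enough. If $\|\nabla\bar f+J_{\bar h}^\top\lambda\|\le\tau$ and $\|\bar h\|\le\tau$ at $(u,s,w)$ for some $\lambda\in\bR^m$, then $s_S\ne0$.
\end{lemma}
\begin{proof}
Write $g=\nabla\bar f+J_{\bar h}^\top\lambda$.

\emph{Step 1: the saturations are inactive.} Let $\Gamma=C_1\sqrt k$ if some $\omega_j$ is positive, and $\Gamma=0$ otherwise. Then $\|\nabla_u\sum_j\omega_jF_j\|\le\Gamma$. The $w$-component of $g$ is $\nabla H(w)+\lambda$, so $\|\lambda\|\le\|w\|+\tau$. The Jacobian $J_{\bar h}$ maps the vector $(u,0,\vartheta w)$ to $\vartheta\bar h$. Pairing $g$ with this vector gives
\begin{equation}\label{eq:radial}
\|u\|\big(\min\{\|u\|,r\}-\Gamma-\tau\big)+\vartheta\|w\|\big(\min\{\|w\|,r\}-2\tau\big)\le\tau^2 .
\end{equation}
The second term is at least $-\tau^2$, so the first is at most $2\tau^2$. Since $r\ge\Gamma+1$, this forces $\|u\|\le\Gamma+2\tau<r$. Hence $\vartheta=1$.

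The first term of \eqref{eq:radial} is at least $-(\Gamma+\tau)^2/4$, which in turn forces $\|w\|\le\Gamma+4\tau<r$. Thus $\nabla H(u)=u$, $\nabla H(w)=w$, and $\pi$ is the identity near $u$.

\emph{Step 2: no clock is running.} For $1\le l<S$, the $s_l$-component of $g$ is
\[
\xi'(s_l)+\omega_l\,\partial_{s_l}F_l+\textstyle\sum_j(\partial_{s_l}\omega_j)F_j+\lambda^\top\partial_{s_l}\bar h .
\]
The second term is nonpositive, and the third is at most $Ck/R$. If some $\omega_j$ is positive, the last term vanishes by (W2). Otherwise $\Gamma=0$, so $\|u\|\le2\tau$ and $\|\lambda\|\le5\tau$, and the last term is at most $Cq/R$. For large $C_2$, a running clock would make this component at most $-1/2$, contradicting $\|g\|\le\tau$.

\emph{Step 3: the active stage is not stationary.} Suppose that $s_S=0$. Let $j-1$ be the largest expired index. By Step 2, the clocks $j,\dots,S-1$ are idle. Hence $\nu_j=0$ and $|s_j|<1$, and $\omega_j=c_j=1$ near the point. In particular $\bar h=w+V_j\mathbf Bu_j$ there.

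From $\|\lambda+w\|\le\tau$ and $\|\bar h\|\le\tau$, we get $\|V_j^\top\lambda-\mathbf Bu_j\|\le2\tau$. Fix a link $z=u_{j,i}$, and let $\mu$ be the corresponding block of $V_j^\top\lambda$. Then
\begin{equation}\label{eq:link}
\|\mu-Bz\|\le2\tau,\qquad\|z+\nabla_zF_j+B^\top\mu\|\le\tau .
\end{equation}
Pairing the second vector in \eqref{eq:link} with $z^\perp$ and using \eqref{eq:path} gives
\[
\|Bz\|^2-2\tau\|Bz\|\le(C_1+\tau)\|z^\perp\|\le(C_1+\tau)\|Bz\|/\beta .
\]
So $\|Bz\|\le1$ and $\|z^\perp\|\le1/4$. Writing $z=\zeta\mathbf n+z^\perp$, both $a_{j,i}$ and $b_{j,i}$ lie within $1/4$ of $\zeta$.

Suppose that some $b_{j,i}<1$, and take the first such $i$. Then $\theta(b_{j,i-1})=1$ and $\zeta<5/4$. Pairing the same vector with $\mathbf n$ gives
\[
-\sqrt3\,\tau\le3\zeta-\Phi'(a_{j,i})-\theta'(b_{j,i})\Phi(a_{j,i+1})\le3\zeta-\Phi'(a_{j,i}).
\]
If $\zeta\le-1/2$, the right side is at most $-3/2$. Otherwise $a_{j,i}\in[-1,2]$, and it is at most $15/4-5$. Both are contradictions.

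Hence $b_{j,k}\ge1$. But then the $s_j$-component of $g$ is at most $-\Phi'(s_j)=-5$, which is again impossible.
\end{proof}

\subsection{Each product query reveals one level}
Assign consecutive \emph{levels} to the coordinates of $(u,s)$ as follows. Within a link, the first $q$ coordinates share one level, each of the next $q$ has its own level, and the last $q$ share one level. Stage $j$ consists of its $k$ links in order, followed by one level for $s_j$. Each stage thus has $\bar L=k(q+2)+1$ levels, and $s_S$ alone has the last level $S\bar L$.

The row of $\mathbf B$ that compares coordinates $l$ and $l+1$ of a link receives the level of coordinate $l+1$. So does the corresponding column of $V_j$.

\begin{lemma}\label{lem:chain}
Let $L$ be a level of stage $j$. Suppose that $(u,s)$, the $(u,s)$-part of a direction $p$, and $V_j^\top\lambda$ all vanish on levels $\ge L$. Then the $(u,s)$-parts of $\nabla\bar f$ and $J_{\bar h}^\top\lambda$ vanish on levels $>L$. The answer to the product query is determined by the query and the columns of $V_1,\dots,V_j$ of levels $\le L$. The full Jacobian involves only $w$ and the stages $\le j$.
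\end{lemma}
\begin{proof}
Since $s_j=\dots=s_S=0$, the weights of all later stages vanish near the point, and no weight varies with $s_j,\dots,s_S$ there. Also $\xi'(0)=0$. The vectors $\nabla H(u)$ and $\pi(u)$ are multiples of $u$, and $J_\pi(u)$ is a linear combination of $I$ and $uu^\top$. These maps therefore introduce no new level. Earlier stages involve only lower levels.

In stage $j$, the map $\mathbf B$ raises the highest nonzero level by at most one, and $\mathbf B^\top$ does not raise it. The derivative of $F_j$ in $b_{j,i}$ vanishes unless $b_{j,i}>0$. Its derivative in $a_{j,i}$ vanishes unless $i=1$ or $b_{j,i-1}>0$. In either of these two cases, $a_{j,i}$ has level at most $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $R=C_4(k+q/\eps)$ with $C_4\ge C_2$, and $\alpha=C_3\eps/\tau$. Write $x=(x',x'')\in\bR^{n-m}\times\bR^m$. Let $U$ have orthonormal columns in $\bR^{n-m}$, one for each coordinate of $(u,s)$. Define
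\[
f(x)=\frac{\alpha^2}{C_3}\,\bar f\Big(\frac{U^\top x'}\alpha,\frac{x''}\alpha\Big),\qquad
h(x)=\alpha\,\bar h\Big(\frac{U^\top x'}\alpha,\frac{x''}\alpha\Big).
\]
By Lemma~\ref{lem:reg}, $\nabla f$ is $1$-Lipschitz and $J_hJ_h^\top\succeq I$. The Lipschitz constant of $J_h$ is at most $Cq/(R\alpha)$, which is at most $1$ for large $C_4$. Furthermore,
\[
\|J_h\|\le Cq,\qquad\|\nabla f\|\le C\eps(\sqrt k+\sqrt S),\qquad f(0)-\inf f\le C\eps^2(k+(S-1)R).
\]
Condition \eqref{eq:admissible} implies $S\le2\gamma\eps^{-2}$. For small $\gamma$, the problem therefore lies in $\cP(m,\kappa)$, for every choice of $U,V_1,\dots,V_S$. An $\eps$-KKT point $(x,\lambda)$ satisfies the hypotheses of Lemma~\ref{lem:nokkt} with multiplier $C_3\lambda/\alpha$. So its part $x'$ is not orthogonal to the last column of $U$.

We now choose the columns while the algorithm runs. Let $L$ be the first level whose columns are not yet fixed, and let $j$ be its stage. On a product query, we fix level $L$. On a Jacobian query, we fix all remaining levels of stage $j$. In both cases we obey two rules:
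\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=*]
\item A new column of $U$ is orthogonal to its earlier columns, and to the $x'$-parts of all points and directions queried so far, including the current ones.
\item A new column of $V_j$ is orthogonal to its earlier columns, and to all multipliers queried since $L$ entered stage $j$, including the current one.
\end{itemize}
There are at most $S\bar L$ such queries, so the first rule can be met when $n$ is large enough. At most $\bar L$ multipliers are queried in a stage, and $k(3q-1)+\bar L\le6kq\le m$. So the second rule can be met too. Multipliers queried in earlier stages place no restriction on $V_j$, because $c_j$ vanished near those query points.

Every completion of the matrices under these rules satisfies the hypotheses of Lemma~\ref{lem:chain} at the current query. The answer is thus determined by the columns already fixed, and it agrees with the final problem.

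If the algorithm stops before level $S\bar L$ is fixed, we complete the matrices with the remaining columns of $U$ also orthogonal to its output. That output is then not an $\eps$-KKT point. A correct algorithm must therefore cause every level to be fixed. At least $S-A$ stages receive no Jacobian query, and each of them takes $\bar L\ge kq$ product queries.
\end{proof}

\section{Proof of Theorem \ref{thm:tight}}\label{apdx:tight}
\begin{proof}
We start with the upper bounds. On $\cP(m,\kappa)$ we take $x_0=0$, so that $\Delta=1$. The upper bound in Statement 1 is the better of Statements 3 and 4 of Theorem~\ref{thm:upper}. For Statement 2, take $\sigma=1$ and $\rho=72/(\eps(A-1))$. Lazy FL then makes fewer than $A+1$ Jacobian queries and $O(\eps^{-3}/A)$ product queries.

For the lower bounds, we first recall the unconstrained one \cite[Theorem 1 and Lemma 3]{CDHS}. For every deterministic first-order method and every $T$, there is a function with $1$-Lipschitz gradient, initial gap $O(T\eps^2)$ and gradient norm $O(\eps\sqrt T)$, on which the method needs $\Omega(T)$ queries to reach gradient norm $\eps$. Take $T$ to be a small multiple of $\eps^{-2}$, and add $m$ new variables $w$ with the constraints $w=0$. This shows that $\Omega(\eps^{-2})$ product queries are needed on $\cP(m,\kappa)$, however many Jacobians are allowed. In each case below, if the chosen $q$ is zero, the claimed bound is $O(\eps^{-2})$ and follows from this fact.

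Suppose that $q$ is an integer with $1\le q\le\min\{\gamma\kappa,\sqrt{m\eps/6},\gamma/\eps\}$. Set
\[
k=\lfloor q/\eps\rfloor,\qquad S=1+\Big\lfloor\frac{\gamma\eps^{-2}}{k+q/\eps}\Big\rfloor .
\]
Then \eqref{eq:admissible} holds, and
\begin{equation}\label{eq:choice}
S\ge\frac{\gamma}{2q\eps},\qquad Skq\ge\frac{\gamma q}{4\eps^2}.
\end{equation}

We now prove Statement 1, applying Theorem~\ref{thm:lower} with $A=0$. If $m\le\eps^{-3}$, then $m\le\sqrt m\,\eps^{-3/2}\le\eps^{-3}$. Taking $q=\lfloor\min\{\gamma\kappa,\sqrt{m\eps/6},\gamma/\eps\}\rfloor$ in \eqref{eq:choice} gives the bound $\Omega(\min\{\kappa\eps^{-2},\sqrt m\,\eps^{-3/2}\})$.

If $m>\eps^{-3}$, then $m>\sqrt m\,\eps^{-3/2}$. Take instead $S=1$, $k=\lfloor\gamma\eps^{-2}\rfloor$ and $q=\lfloor\min\{\gamma\kappa,m/(6k)\}\rfloor$. Here $k\ge1$ for small $\eps_0$, and we obtain $\Omega(\min\{\kappa\eps^{-2},m\})$. Together with the $\Omega(\eps^{-2})$ bound, these two cases prove Statement 1.

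For Statement 2, take $q=\lfloor\gamma/(4A\eps)\rfloor$. The hypotheses on $\kappa$ and $m$ make this choice admissible in \eqref{eq:choice}, and $S\ge2A$. Theorem~\ref{thm:lower} then gives at least $Skq/2=\Omega(\eps^{-3}/A)$ product queries.
\end{proof}

\end{document}
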